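# Two composition laws for independent competing agents at large thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who play a minority game by tossing independent biased coins, and who redraw their bias from a symmetric law $P_0$ when their score falls to $-z_c$. Mean field theory predicts the composition $P_0/P_c$ at every threshold, where $P_c$ is the probability that an agent gives two different outputs. For uniformly spread initial scores we prove a scaling limit as $N$ and $z_c$ tend to infinity at any relative rate. We then let the time tend to infinity in the limit process. The predicted law holds if $z_c\gg\sqrt N$, and it holds in a weighted time average if $z_c$ is of order $\sqrt N$. If $z_c\ll\sqrt N$ it is replaced by $P_0/\sqrt{P_c}$. For the evolutionary minority game with uniform redrawing this is the arcsine law.

---

Which strategies survive when agents compete to be in the minority and the losers are replaced? The question grew out of the bar problem [1] and the minority game [2], and it is the subject of the evolutionary game of Johnson *et al.* [3]. Mean field theories of that game were given in [4,5]. Vázquez [6] proposed one law for a whole class of models. If new strategies are drawn from $P_0$, the composition should be
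$$P\propto P_0/P_c ,\tag{1}$$
whatever the threshold. The derivations in [5,6] treat the two outcomes as equally likely from the viewpoint of each agent. Symmetry gives this only on average. The imbalance that biases the outcome is created by the replacements, so it is correlated with the strategies present. With unequal prize and fine it has been found to reverse the direction of selection [7,8]. We know of no proof of eq. (1), and no determination of its range of validity.

This work settles both points for independent agents in the scaling limit of large population and large threshold, with symmetric $P_0$ and uniformly spread initial scores. A second law appears, with exponent $1/2$ in place of $1$. The main step is to show that neither outcome ever leads the other by an amount comparable to the threshold. The lead acts as a common absorbing barrier, much like the price in the model of Lasry and Lions [9]. No regularity of this barrier is assumed.

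The model and the results are stated first. Next the imbalance is bounded, the barrier is shown to be flat, and the long time compositions are computed. The results are then applied to the games of [6] and [3].

Take an odd number $N$ of agents. An agent of type $m\in(-1,1)$ plays $s=+1$ with probability $p=(1+m)/2$ and $s=-1$ otherwise, using fresh randomness in every round. Its variance is
$$v=1-m^2=2P_c .$$
The outcome of round $r$ is $\sigma_r=\operatorname{sgn}\sum_i s_i$, and each score changes by $-s_i\sigma_r$. An agent whose score reaches $-z_c$ *dies*. It is replaced by one with score zero and an independent type drawn from $P_0$.

We assume that $P_0$ is symmetric under $m\to-m$ and is not concentrated at $0$. The initial types have law $P_0$ and the initial scores are uniform on $\{-z_c+1,\dots,0\}$, all independently. Write $d=z_c$, and call $1+z/d$ the *wealth* of an agent with score $z$.

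Let $N,d\to\infty$ with $d/\sqrt N\to\delta\in[0,\infty]$. Time is measured in units of $u=nd$ rounds, where
$$(n,\chi,\kappa)=\begin{cases}(d,\ 1,\ \delta\sqrt{2/\pi}),&\delta<\infty,\\ (\sqrt N,\ 0,\ \sqrt{2/\pi}),&\delta=\infty.\end{cases}\tag{2}$$
The limit is described by one representative agent. It starts with a type of law $P_0$ and an independent wealth uniform on $(0,1)$, and it obeys
$$dw=-v\,c(t)\,dt-\sqrt{\chi v}\;dW,\qquad c(t)=\frac{\kappa}{\sqrt{\mathbb E\,v(t)}},\tag{3}$$
with $W$ a Brownian motion. On reaching $0$ it restarts from $w=1$ with a new type drawn from $P_0$. Let $P_t$ be the law of its type at time $t$.

**Theorem 1.** *Under these assumptions eq. (3) has a unique solution in law with $c$ locally bounded. For each $\tau<\infty$, the empirical distribution of types after $\lfloor tu\rfloor$ rounds converges weakly to $P_t$, uniformly for $t\le\tau$, in probability. Moreover $\max_{r\le\tau u}|\sum_{j<r}\sigma_j|=o(z_c)$ in probability.*

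For $\gamma>0$ put $Z_\gamma=\int v^{-\gamma}dP_0$. If $Z_\gamma<\infty$, let $P^{(\gamma)}=v^{-\gamma}P_0/Z_\gamma$. Otherwise let $P^{(\gamma)}$ have mass $1/2$ at each of $m=\pm1$.

**Theorem 2.** *As $t\to\infty$ the following limits hold weakly on $[-1,1]$.*

*(a) If $\delta=0$, then $P_t\to P^{(1/2)}$.*

*(b) If $\delta=\infty$, then $P_t\to P^{(1)}$.*

*(c) If $0<\delta<\infty$, then $\int_0^tP_s\,c(s)\,ds\big/\int_0^tc(s)\,ds\to P^{(1)}$. In particular $P^{(1)}$ is the only possible limit of $P_t$.*

*In case (c), for every $t$, the total variation distance between $P_t$ and its counterpart for $\delta=0$ is at most $\delta\sqrt{t/2\pi}$.*

To prove Theorem 1 we first separate the common part of the payoff from the individual part. Put
$$X_r=\frac1d\sum_{j<r}\sigma_j,\qquad M_r=\sum_i m_i,\qquad V_r=\sum_i v_i .$$
The *free wealth* $y$ of an agent is its wealth plus $mX$. It changes by $-(s-m)\sigma/d$ in each round, and the agent dies when $y=mX$.

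Let $\theta_i$ be the probability that the agents other than $i$ tie. Given the present state,
$$\mathbb E\,(s_i-m_i)\sigma=v_i\theta_i,\qquad \mathbb E\,(s_i-m_i)(s_j-m_j)\sigma^2=v_i\mathbf 1_{i=j}.\tag{4}$$
The first identity is the self-interaction term of [5]. A sum of independent Bernoulli variables with variance $\varsigma^2$ has point probabilities within $O(\varsigma^{-2})$ of the matching normal density [10]. Hence
$$\theta_i=\sqrt{2/(\pi V)}\;e^{-M^2/2V}+O(1/V).\tag{5}$$

Fix $\tau$, a large $C_0$ and $\eta\in(0,1/8)$. Choose $v_0>0$ with $(C_0+2)P_0(v<2v_0)<1/2$. Let $\zeta_N$ be the first time $r$ at which $r\ge\tau u$, or $|X_r|\ge\eta$, or at least $C_0N$ agents have died, or $V_r<v_0N$. At most $(C_0+2)N$ agents have existed by then. By the law of large numbers, the last condition occurs with vanishing probability.

The third condition occurs with probability $O(1/C_0)$, uniformly in $\eta$. To see this, follow one place in the population and let $\Lambda_i$ be its accumulated sum of $(s-m)\sigma/d$. Between two deaths $\Lambda_i$ increases by at least $1/2$, so the place has at most $1+4\max|\Lambda_i|$ deaths. Eq. (4) and the Cauchy–Schwarz inequality give $\sum_iv_i\theta_i\le\sqrt N$. With Doob's inequality, the population average of $\mathbb E\max|\Lambda_i|$ is therefore $O(u/(d\sqrt N)+\sqrt u/d)=O(1)$.

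Below, $C$ denotes constants that may depend on $\tau,C_0,P_0,\delta$, but not on $\eta$.

**Lemma 1.** *In probability, $\max_{r\le\zeta_N}|M_r|=o(N)$ and $\sum_{r<\zeta_N}|M_r|=o(Nd)$.*

*Proof.* By symmetry it suffices to bound $M_r$ from above. Fix small $\epsilon,\epsilon'>0$, on which the constants in this proof may depend. Put $\ell=\lceil\log^2n\rceil$ and $L=\lfloor\sqrt n\rfloor$.

A *run* is a maximal interval of times $r\le\zeta_N$ with $M_r\ge\epsilon N/n$. Only $O(n^2)$ rounds before $\zeta_N$ contain a death: if $\delta<\infty$ count the rounds, and if $\delta=\infty$ count the deaths. So there are $O(n^2)$ runs.

Since $n=O(\sqrt N)$, the Berry–Esseen theorem gives $\mathbb E\sigma\ge g>0$ in each round of a run, with $g$ independent of $\epsilon'$. As $|X|\le\eta+1/d$, Azuma's inequality shows that with high probability no run lasts more than $d/g$ rounds.

Call an agent *moderate* if $\epsilon'\le|m|\le1-\epsilon'$. During a run, a moderate agent with $m<0$ gains at least $\epsilon'g/2$ points per round on average, by eqs. (4) and (5). By Azuma's inequality it dies in the run, after the first $\ell$ rounds, with probability at most $Ce^{-\ell/C}$. This includes agents born during the run, who need at least $d$ rounds to die. The expected number of such deaths is $O(n^2Ne^{-\ell/C})=o(N)$.

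Call these deaths *exceptional*. Also call exceptional the deaths of agents with $|m|>1-\epsilon'$, and all deaths in the first $L$ rounds of the game. The latter number at most $NL/d$ on average. The total number $U$ of exceptional deaths thus satisfies, in probability,
$$U\le (C_0+2)N\,P_0(|m|>1-\epsilon')+o(N).$$

Next we show that deaths cannot arrive in short bursts. For a window of $L$ consecutive rounds, let $\Sigma$ be the number of deaths in it and $\Delta$ the number of moderate deaths in its last round. We claim that with high probability, for every window before $\zeta_N$,
$$\Delta\le C\ell L^{-1/2}\,\Sigma+CL+Nn^{-2}.\tag{6}$$

Condition on the start of the window, and draw $L$ actions in advance for each agent then alive. For a *fixed* sequence of $L$ outcomes, the losses $H_i=\sum s_i\sigma$ are independent. Let $h_i$ be the distance of the score of agent $i$ from the threshold. For a moderate agent,
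$$\mathbb P(H_i=h_i)\le C\ell L^{-1/2}\,\mathbb P(H_i\ge h_i)+e^{-\ell^2/C}.$$
Indeed, at least half of the outcomes agree, and conditioning on the other rounds makes $H_i$ an affine function of a binomial variable. Within $2\ell\sqrt L$ of its mean, successive binomial probabilities have ratio $1+O(\ell/\sqrt L)$. Each value within $\ell\sqrt L$ of the mean is therefore followed by $\lfloor\sqrt L/\ell\rfloor$ values of comparable probability. Hoeffding's inequality handles the values farther out.

Chernoff's bounds give the same relation for the numbers of moderate agents with $H_i=h_i$ and with $H_i\ge h_i$, up to constant factors and an additive error $O(C_1L)$. The failure probability is at most $2e^{-C_1L}$, where $C_1$ is at our disposal. Take a union bound over the $2^L$ outcome sequences. For the true sequence the first number is at least $\Delta$, because $L<d$, and the second is at most $\Sigma$.

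Only windows that start with a moderate agent having $h_i\le L$ matter. That agent loses each round with probability at least $\epsilon'/2$, whatever the others do. So such a window contains a death with probability at least $(\epsilon'/2)^L$, and the expected number of such windows is $O(n^2L(2/\epsilon')^L)$. A large $C_1$ proves eq. (6).

Finally, Hoeffding's inequality shows that with high probability any $j$ consecutively drawn types, among the first $(C_0+2)N$, sum to at most $\epsilon'j+C\log N$.

Now follow $M$ from just before the start of a run. It increases only through births and through deaths of agents with $m<0$. A death with $|m|<\epsilon'$ adds at most $\epsilon'$. Any other such death is exceptional, or else it is moderate and falls in one of $\ell+1$ rounds, to which eq. (6) applies. Therefore
$$M_r\le(\epsilon+o(1))\frac Nn+(2\epsilon'+o(1))\Sigma_r+U_r+|M_0|\mathbf 1_{r\le d/g},\tag{7}$$
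where $\Sigma_r$ and $U_r$ count all deaths and exceptional deaths in the last $2d/g$ rounds. In the sum over $r$ each death is counted at most $2d/g$ times. Also $uN/n=Nd$, and $M_0$ is of order $\sqrt N$. Letting $N\to\infty$, then $\epsilon'\to0$, then $\epsilon\to0$ proves both claims. ∎

We now pass to the limit. For each agent born by $\zeta_N$, record its type, its initial wealth, its scaled birth and death times $b$ and $D$, and the values $x$ and $x'$ of $X$ at those times. Set $D=\infty$ for survivors. Record also the martingale part of its free wealth as a function of age. After death, or after $\zeta_N$, continue this martingale with independent increments $(s-m)/d$.

Let $\Pi_N$ be the measure that gives mass $1/N$ to each record. Let $\Gamma_N$ be the graph of the linearly interpolated $X$, in scaled time, up to $\zeta_N/u$. For graphs we use the Hausdorff topology.

**Lemma 2.** *The triples $(\zeta_N/u,\Gamma_N,\Pi_N)$ are tight. Every limit $(\zeta,\Gamma,\Pi)$ almost surely has the following properties.*

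*(i) $\Gamma\subset[0,\zeta]\times[-\eta,\eta]$ is compact and contains the origin. Its sections $\Gamma_t$ are nonempty intervals. The barriers $\beta_m(t)=\max_{x\in\Gamma_t}mx$ are upper semicontinuous, and $\beta_m+\beta_{-m}\ge0$.*

*(ii) The initial agents have mass one, $b=x=0$, and $y_0$ uniform on $(0,1)$. For later agents $y_b=1+mx$, and $(b,x)$ is distributed as $(D,x')$ on $\{D\le\zeta\}$. Given $b$, $x$ and the initial wealth, the type has law $P_0$, and*
$$y_t=y_b-(Y_t-Y_b),\qquad dY=vc\,dt+\sqrt{\chi v}\,dW .$$
*Here $c(t)=\kappa\,\Pi[v;\,b\le t<D]^{-1/2}$ has supremum and total variation at most $C$ on $[0,\zeta)$.*

*(iii) If $D\le\zeta$, then $x'\in\Gamma_D$ and $y_D=mx'$. The time $D$ lies between the first time that $y\le\beta_m$ and the first time that $y<\beta_m$.*

*(iv) For every Borel set $F\subset[0,\zeta]$,*
$$\Pi[m;\,D\in F]=0,\qquad \Pi[y_D;\,D\in F]=0.\tag{8}$$

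*Proof.* The recorded martingales have jumps $O(1/d)$. By eqs. (4) and (5), their brackets converge uniformly to $\chi vt$ and their mutual brackets to zero. By the martingale central limit theorem [11], any two of them have asymptotically independent Brownian increments, uniformly in the past on which one conditions. This also gives tightness, since the other recorded variables range over compact sets.

Let $f_k$ be a bounded function of the birth time, birth value of $X$ and initial wealth of the $k$th agent. Let $G_k$ be a bounded Lipschitz function of its type and martingale, centred under the law asserted in (ii). For $k<l$, condition on everything before the type of $l$ is drawn. This shows that $\mathbb E f_kG_kf_lG_l\to0$ uniformly. Hence $N^{-1}\sum_kf_kG_k\to0$ in $L^2$, which is the conditional law in (ii).

By eq. (5), the drift of $-y$ in scaled time is
$$v\,n\sqrt{2/(\pi V)}\;e^{-M^2/2V}+O(n/N).$$
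If $\kappa=0$ it tends to zero. If $\kappa>0$, Lemma 1 says that the time average of $|M|$ is $o(\sqrt N)$, which gives the formula for $c$. The bounds on $c$ hold because $V\ge v_0N$ and $V/N$ has total variation at most $2(C_0+2)$.

Property (i) follows from the intermediate value theorem. For (iii), pass to the limit in the relations $y>mX$ before death and $y=mX$ at death. For (iv), use the identities
$$\sum_{\rm dead}m=\sum_{\rm born}m-M_r,\qquad \sum_{\rm dead}mx'=\sum_{\rm born}mx-M_rX_r+\frac1d\sum_{j<r}M_j\sigma_j ,$$
where the sums over agents run up to time $r$. The sums over births are martingales in the order of birth, because $P_0$ is centred. By Doob's inequality and Lemma 1, both right sides are $o(N)$ uniformly in $r\le\zeta_N$. ∎

The two times in (iii) can differ only if the maximum of $\beta_m-y$ up to some rational time, or up to $\zeta$, is exactly zero. For given increments of $y$ this fixes its starting value. The event is therefore null whenever $y$ starts from a density. If $\chi=1$ this covers later agents too, since they start away from the barrier and have a density at every positive age.

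**Proposition.** *If $\eta$ is small enough, then $\Gamma=[0,\zeta]\times\{0\}$ in every limit.*

From now on the limit is fixed, so $\Gamma$ and $c$ are deterministic. We treat $\chi=1$ first. The idea is that eq. (8) forces a moving barrier to delay deaths, while log-concavity limits the possible delay to a smaller order. Three lemmas make this precise.

**Lemma 3.** *Fix $v\in(0,1]$ and an upper semicontinuous barrier $\beta$ with $|\beta|\le1/8$ and $\beta(0)\ge0$. Kill $y$ when $y\le\beta$, and consider the distribution of $(D,y_D)$ on $\{D\le\zeta\}$. Call it $J^{\rm in}$ or $J^{\rm L}$ if $y$ starts at time $0$ from Lebesgue measure on $(0,1)$ or on $(0,\infty)$, respectively. Let $J^0$ be $J^{\rm L}$ with $c$ replaced by $0$. Call it $J^{\rm new}$ if $y$ starts at any time from a point of $[7/8,9/8]$.*

*Then $J^{\rm in},J^{\rm L},J^0$ are within a factor $C$ of one another, and $J^{\rm new}\le CJ^{\rm in}$.*

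*Proof.* Let $\rho(y,t)$ be the density of survivors, for $y\le1/2$. Run the path backward from $(y,t)$ until it touches the barrier, reaches height $1/2$, or reaches time $0$. By time reversal, $\rho(y,t)$ is the mean of $\rho$ at the stopping point, counted as zero on the barrier and before birth.

At height $1/2$ and at time $0$ we have $\rho\le C$ in all four cases. In the first three the bound is $1$. In the last it is the Gaussian estimate
$$\sup_{q>0}\,q^{-1/2}\exp[-(3/8-Cq)_+^2/2q]<\infty ,$$
where $q$ stands for $v$ times the age. In the first three cases also $\rho\ge1/C$ at these points, since the path has probability at least $1/C$ of moving less than $1/4$ throughout time $\tau$.

The Girsanov factor for the drift is $\exp(\int c\,dY-\frac v2\int c^2dt)$. Since $c$ has bounded variation, integration by parts puts this factor between $1/C$ and $C$ on paths confined to $[-1,1]$. The asserted comparisons therefore hold for $\rho$ on $y\le1/2$.

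To transfer them to deaths, divide time into short steps. By continuity of paths, apart from a mass that vanishes with the step length, a dying agent begins its last step below $1/2$ and stays below $1$. Apply the Markov property at the beginning of that step, and the same Girsanov bound. Deaths at time $0$ are identical in the first three cases and absent in the last. ∎

Agents with small $m$ hardly feel the barrier, but their successors are born at its current position. The next lemma controls that position. Put
$$Q(t)=\Pi[y_D^2;\,D\le t],\qquad I(t)=\Pi[x'^2;\,D\le t].$$

**Lemma 4.** *For $t\le\zeta$, $I(t)\le CQ(t)$.*

*Proof.* For real $a$ and $z>0$, let $D$ be the first time that $z-W_s\le\max_{x\in\Gamma_s}ax$. If $a\ne0$, define $x$ by $z-W_D=ax$. Survival before $D$ and the fact that $\Gamma_D$ is an interval give $x\in\Gamma_D$. If $a=0$, let $x$ be a point of $\Gamma_D$ of largest modulus. Put
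$$q_a=\mathbb E\int_0^\infty x^2\,\mathbf 1_{D\le t}\,dz .$$
With $a(m)=m/\sqrt v$, Lemma 3 and Brownian scaling give
$$I(t)\le C\int\sqrt v\,q_{a(m)}\,dP_0,\qquad \int m^2\sqrt v\,q_{a(m)}\,dP_0\le CQ(t).$$

We claim that
$$q_a\le C(q_{a_1}+q_{-a_1})\qquad\text{if } a_1>0 \text{ and } |a|\le a_1/2.\tag{9}$$
Fix $W$ and $h>0$. Suppose that level $z$ dies under $a$ with $x\in[h,2h)$. Consider the level $z_1=z+(a_1-a)h$ under $a_1$, with death data $D_1,x_1$. Since $z_1-W_D\le a_1x$, we have $D_1\le D$.

If $D_1<D$, then level $z$ is still alive at $D_1$, so $z-W_{D_1}>ax_1$. This gives $x_1>h$. If $D_1=D$, then $a_1x_1=a_1h+a(x-h)$, so $x_1\ge h/2$. The map $z\mapsto z_1$ is a translation, hence
$$|\{z:\ D\le t,\ h\le x<2h\}|\le|\{z_1:\ D_1\le t,\ x_1\ge h/2\}| .$$
Multiply by $4h^2$ and sum over dyadic $h$. Negative $x$ is treated in the same way with $-a_1$. This proves eq. (9).

Choose $a_0>0$ with $P_0(a(m)\ge2a_0)>0$. On $|a(m)|>a_0$ the factor $m^2$ is bounded below. On $|a(m)|\le a_0$ use eq. (9), averaged over $a_1=a(m_1)\ge2a_0$ with weight $m_1^2\sqrt{v_1}\,dP_0(m_1)$. ∎

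A *cohort* consists of two opposite types $\pm m$, with $m>0$, and common birth data. It is either initial or born at a given $(b,x)$. Let $S_\pm(t)$ be its two survival probabilities. Let $S_0(t)$ be the survival probability for the same $v$ and $b$, with barrier $0$ and $x=0$. Define
$$\psi_t=\min\Big(|y_D|,\ \frac{y_D^2}{\sqrt{v(t-D)}}\Big)\mathbf 1_{D\le t},$$
with $\psi_t=|y_D|$ if $D=t$. For a cohort put
$$e(t)=\sum_\pm\mathbb E\psi_t,\qquad A(t)=\sum_\pm\mathbb E[y_D;\,D\le t].$$
Write $e_m$ for the function $e$ of the initial cohort with types $\pm m$.

**Lemma 5.** *For every cohort and $b\le t\le\zeta$,*
$$S_+(t)+S_-(t)-2S_0(t)\le C\,(x^2+e_m(t)).$$

*Proof.* Gaussian measures, uniform measures on intervals, and their products are log-concave [12]. That is, the set of midpoints of two sets has measure at least the geometric mean of their measures. Since $\beta_m+\beta_{-m}\ge0$, the midpoint of a surviving path of type $m$ and one of type $-m$ survives the barrier $0$. Thus $S_+S_-\le S_0^2$. Also $S_\pm\ge1/C$, by considering paths that stay near their starting point. Hence
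$$S_++S_--2S_0\le(\sqrt{S_+}-\sqrt{S_-})^2\le C(S_+-S_-)^2 .$$

Put $R_\pm=\max_{s\le t}(Y_s+\beta_{\pm m}(s))$ and $R_0=\max_{s\le t}Y_s$, with $Y_0=0$. An agent starting at time $0$ from $w$ is dead at time $t$ exactly when $w\le R_\pm$. We have
$$\tfrac12(R_\pm-R_0)_+^2=\int\mathbf 1_{R_0<w\le R_\pm}\,(w-R_0)\,dw .$$
An agent counted here has $y_D\ge w-R_0>0$, and $Y$ does not rise by $y_D$ during $[D,t]$. As $c\ge0$, the reflection principle bounds the conditional probability of this by $\min(1,y_D/\sqrt{v(t-D)})$. The expected integral is thus at most $\int\psi_t\,dJ^{\rm L}\le Ce_m(t)$.

Moreover $R_++R_-\ge2R_0$, so $|R_\pm-R_0|\le(R_+-R_0)_++(R_--R_0)_+$. It follows that
$$\mathbb E(R_\pm-R_0)^2\le Ce_m(t).\tag{10}$$
For the initial cohort $|S_\pm-S_0|\le\mathbb E|R_\pm-R_0|$, and the lemma follows.

For a later cohort, first change the barrier from $\beta_{\pm m}$ to $0$, keeping the starting point. Stop the path at the barrier $\max(\beta_{\pm m},0)$. By the strong Markov property, the probability that the change affects survival to time $t$ is the integral of a nonnegative function against $J^{\rm new}$ for this barrier. The same integral against $J^{\rm L}$ is $\mathbb E|R_\pm-R_0|$. Lemma 3 therefore bounds the effect by $C\,\mathbb E|R_\pm-R_0|$.

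Next move the starting point from $1\pm mx$ to $1$, and couple the two paths by reflection. They fail to meet before the Brownian part moves by $1/4$, or before the drift accumulates to $1/2$, with probability $O(|x|)$. So this step costs at most $C|x|$. Eq. (10) finishes the proof. ∎

*Proof of the Proposition for $\chi=1$.* Fix $t\le\zeta$ and put
$$\phi(y,s)=\mathbb E\,(Y_t-Y_s-y)_+ .$$
Then $\phi(y_s,s)$ is a nonnegative martingale up to time $t$. The second derivative $\partial_y^2\phi$ is a Gaussian density of variance $\varsigma^2=v(t-s)$ and mean $O(\varsigma^2)$. It is at least $1/(C\varsigma)$ on $|y|\le\varsigma$, and at most $C$ on $y\ge7/8$. Consequently, for $D\le t$,
$$\phi(y_D,D)-\phi(0,D)\ge-f(D)\,y_D+\psi_t/C ,$$
where $f(s)=\mathbb P(Y_t>Y_s)$ for $s<t$ and $f(t)=1/2$. With $k(s)=s^{-1/2}$, direct differentiation gives
$$|f'(s)|\le Ck(t-s),\qquad 0\le-\partial_s\phi(0,s)\le Ck(t-s).$$

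Apply optional stopping to the two types of a cohort, dropping the nonnegative contribution of the survivors. Apply it also to the agent with barrier $0$ and $x=0$, whose survivors contribute nothing. The starting values satisfy
$$\phi(1+mx,b)+\phi(1-mx,b)-2\phi(1,b)\le Cx^2 ,$$
and they agree exactly for the initial cohort. For each of the three agents,
$$\mathbb E[\phi(0,D);\,D\le t]=\int_b^t(1-S(s))\,(-\partial_s\phi(0,s))\,ds .$$
Together these give
$$\frac{e(t)}C-\int_{[b,t]}f\,dA\le Cx^2+\int_b^t(S_++S_--2S_0)\,(-\partial_s\phi(0,s))\,ds .$$
Integrate by parts on the left and use Lemma 5 on the right. With $*$ denoting convolution in time,
$$\frac eC\le\frac A2+C\,k*|A|+G,\qquad G=C\,(x^2\mathbf 1_{t\ge b}+k*e_m).\tag{11}$$

Write $\hat h=\int_0^\zeta e^{-\lambda t}h(t)\,dt$. For $h\ge0$ we have $\widehat{k*h}\le\sqrt{\pi/\lambda}\,\hat h$. Take $\lambda$ so large that $C\sqrt{\pi/\lambda}\le1/8$. Since $e\ge0$, eq. (11) implies $|A|\le A+4Ck*|A|+4G$, and so $\widehat{|A|}\le2\hat A+8\hat G$. Substituting this in eq. (11) gives
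$$\hat e/C\le\tfrac34\hat A+2\hat G .$$

Now integrate over all cohorts. The terms $A$ cancel, by eq. (8). The terms $x^2\mathbf 1_{t\ge b}$ add up to at most $I(t)$, by Lemma 2(ii). With $\mathcal E(t)=\Pi[\psi_t]$, Lemma 4 yields
$$\hat{\mathcal E}\le C\hat Q+C\lambda^{-1/2}\hat{\mathcal E}.\tag{12}$$

On the other hand $|y_D|\le\eta$, so $\psi_t\ge y_D^2\min(\eta^{-1},(t-D)^{-1/2})$ for $t\ge D$. The times $t\le D+1/\lambda$ carry more than half of $\int_D^\zeta e^{-\lambda t}dt$. Therefore
$$\hat Q\le2(\eta+\lambda^{-1/2})\,\hat{\mathcal E}.$$
For small $\eta$ and large $\lambda$, eq. (12) forces $\hat{\mathcal E}=0$. Thus $y_D=0$ for almost all deaths before $\zeta$.

At $t=\zeta$ the convolutions in eq. (11) now vanish. Integrating over cohorts again gives
$$\mathcal E(\zeta)\le CQ(\zeta)\le C\eta\,\mathcal E(\zeta).$$
So $y_D=0$ also for deaths at $\zeta$.

By eq. (10), for almost every $m>0$ and each $t\le\zeta$, we have $R_\pm=R_0$ almost surely. If $\Gamma_t$ contained a point $x\ne0$, one of $R_\pm$ would be at least $Y_t+m|x|$. This exceeds $R_0$ with positive probability. Hence $\Gamma$ is flat. ∎

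*Proof of the Proposition for $\chi=0$.* The clock $T_t=\int_0^tc\,ds$ is now strictly increasing. Suppose that $\Gamma_t=\{0\}$ for $t<t_0$, which is vacuous if $t_0=0$. Before $t_0$ each later agent lives for a clock time $1/v$, so the births have a density in that clock satisfying
$$\dot B(T)=\int\big[v\,\mathbf 1_{vT<1}+\dot B(T-1/v)\mathbf 1_{vT>1}\big]\,dP_0 .$$
By induction on unit intervals, $\dot B>0$ almost everywhere. The agents of type $m$ that reach $t_0$ therefore have a positive density of free wealth on $(0,1)$. Let $F_m=F_{-m}$ be its distribution function.

Reset $T_{t_0}=0$. Let $t_1$ be the time at which $T=1/2$, or $\zeta$ if that is earlier. Agents born from $t_0$ on survive to $t_1$. An older agent with free wealth $w$ at $t_0$ dies when
$$R_m(t)=\max_{t_0\le s\le t}\,(vT_s+\beta_m(s))$$
reaches $w$. Note that $0\le R_m\le5/8$, and that $R_m(t)$ is Lipschitz in $m$, uniformly in $t$. By eq. (8),
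$$\int_{m>0}m\,[F_m(R_m(t))-F_m(R_{-m}(t))]\,dP_0=0 .\tag{13}$$

First, no mass dies at a single time $s$. Let $x_0\in\Gamma_s$ be a limit of points of $\Gamma$ at earlier times, with $x_0=0$ if $s=t_0$. An agent dying at $s$ has $y_D\ge mx_0$, while eq. (8) gives $\Pi[y_D-mx_0;\,D=s]=0$. So almost all of these agents have $w=vT_s+mx_0$, which is a null set. It follows that $R_m$ is continuous, with $R_m(t_0)=0$, for every $m$ in the support of $P_0$.

Put $\xi(t)=\max\{|x|:x\in\Gamma_s,\ t_0\le s\le t\}$. A jump of $\xi$ would make one of $R_{\pm m}$ jump. So $\xi$ is continuous and $\xi(t_0)=0$. Let $F$ be the set of $s\in[t_0,t_1]$ at which $\Gamma_s$ contains a point of modulus $\xi(s)$.

For $s\in F$ and $m>0$, both $R_{\pm m}(s)$ are at most $vT_s+m\xi(s)$, and equality holds for one sign common to all $m$. Eq. (13) forces equality for both signs, on the support of $P_0$. An agent dying at a time in $F$ thus has $y_D=|m|\xi(D)$. By eq. (8), almost no agent with $m\ne0$ dies in $F\cap\{\xi>0\}$.

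However, for $s\in F$ the level $w=vT_s+|m|\xi(s)$ dies exactly at $s$. As $s$ ranges over $F\cap\{\xi>0\}$, $\xi(s)$ takes all values in $(0,\xi(t_1)]$, and $w$ increases by at least $|m|$ times as much as $\xi$. These levels therefore have Lebesgue measure at least $|m|\xi(t_1)$. Hence $\xi(t_1)=0$. Finitely many repetitions reach $\zeta$. ∎

*Proof of Theorem 1.* By the Proposition, $\max_{r\le\zeta_N}|X_r|\to0$ in probability. So $\zeta_N\ge\tau u$ with probability at least $1-O(1/C_0)-o(1)$.

With a flat barrier, Lemma 2 says that agents are born at wealth $1$, move as in eq. (3), and are replaced at $0$. Iterating the renewal equation for the births identifies the living population with the law of the representative agent. In particular, eq. (3) has a solution on $[0,\tau]$. The limiting death times and later birth times have no atoms, so the compositions converge uniformly in $t$.

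It remains to prove uniqueness, after which we may let $C_0\to\infty$. If $\kappa=0$ there is nothing to prove. If $\chi=0$, the process is autonomous in the clock $T$, and $dt=\kappa^{-1}\sqrt{\mathbb Ev}\,dT$ determines that clock. If $\chi=1$ and $\kappa>0$, take two solutions with drifts $c,\tilde c$. Girsanov's theorem and Pinsker's inequality give
$$|\mathbb Ev(t)-\tilde{\mathbb E}v(t)|^2\le\frac14\int_0^t(c-\tilde c)^2ds .$$
Since $c$ and $\tilde c$ are locally bounded, $|c-\tilde c|$ is locally at most a constant times $|\mathbb Ev-\tilde{\mathbb E}v|$. Gronwall's lemma gives $c=\tilde c$. ∎

The long time compositions now follow from renewal theory. Let $B(t)$ be the expected number of deaths of the representative agent up to time $t$. We use Blackwell's theorem [13]: for a delayed renewal process with mean lifetime $\mu\le\infty$, one has $B(t)-B(t-h)\to h/\mu$. If the lifetimes lie on a lattice, $h$ must be a multiple of its span.

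*Proof of Theorem 2.* (a) A new agent of variance $v$ survives to age $\alpha$ with probability $\operatorname{erf}(1/\sqrt{2v\alpha})$. The mean lifetime is infinite, so by Blackwell's theorem the current age tends to infinity in probability. The initial agent dies almost surely. Given age $\alpha$, the type of a later agent has density with respect to $P_0$ proportional to
$$\sqrt\alpha\,\operatorname{erf}(1/\sqrt{2v\alpha}),$$
which increases to $\sqrt{2/(\pi v)}$ as $\alpha\to\infty$. Monotone convergence proves (a) if $Z_{1/2}<\infty$. Otherwise the mass leaves every compact subset of $(-1,1)$, and symmetry divides it equally between the endpoints.

(b) In the clock $T\ge\kappa t$ the lifetimes are $1/v$, with mean $Z_1$. Regarding $B$ as a function of $T$,
$$\frac{dP_t}{dP_0}=(1-vT)_++B(T)-B(T-1/v)\longrightarrow\frac1{vZ_1}.$$
This also holds in the lattice case, where each $1/v$ is a multiple of the span. If $Z_1<\infty$, apply Scheffé's lemma. Otherwise the convergence to zero is uniform on compact subsets of $(-1,1)$.

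(c) Let $\omega_t(m)$ be the density, with respect to $P_0$, of the expected wealth held by type $m$. Optional stopping gives
$$v\int_0^t\frac{dP_s}{dP_0}\,c(s)\,ds=\tfrac12+B(t)-\omega_t(m).$$
The number of deaths in a unit time interval is at most one plus the maximal accumulated loss in that interval. Since $\mathbb E[vc]\le\kappa$, the increments $B(t+1)-B(t)$ are bounded.

Since $c\ge\kappa>0$, the expected wealth of an agent of fixed type, counted as zero after death, decays exponentially with age. Hence $\omega_t(m)$ is bounded in $t$, whereas $B(t)\to\infty$. So
$$\frac1{B(t)+1/2}\int_0^t\frac{dP_s}{dP_0}\,c(s)\,ds$$
is at most $1/v$ and converges to $1/v$. If $Z_1<\infty$, use dominated convergence. If $Z_1=\infty$, Fatou's lemma shows that the total mass diverges, while the mass of each compact subset of $(-1,1)$ stays bounded.

Finally, the relative entropy of the process on $[0,t]$ with respect to the driftless one is
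$$\tfrac12\int_0^tc^2\,\mathbb Ev\,ds=\tfrac12\kappa^2t .$$
Pinsker's inequality gives the distance $\kappa\sqrt t/2=\delta\sqrt{t/2\pi}$. ∎

The two exponents have different origins. At large thresholds an agent is removed by its own impact on the outcome, so its lifetime is proportional to $1/P_c$. At small thresholds it is removed by chance, and its probability of reaching a given large age is proportional to $1/\sqrt{P_c}$.

For small positive $\delta$ the limit process shows both laws in turn. It is close to $P^{(1/2)}$ for $1\ll t\ll\delta^{-2}$, which corresponds to between $z_c^2$ and $N$ rounds, and its weighted average eventually approaches $P^{(1)}$. By the local limit theorem behind eq. (5), the weight $c$ is proportional to the frequency of rounds decided by a single vote.

In the non-interacting model of [6], an agent plays $+1$ with probability $j/2^K$, where $j$ is the number of ones in a random nonconstant Boolean function of $K$ inputs. For $K\ge2$ this $P_0$ meets our assumptions, and $P^{(1)}$ is the formula proposed there. The simulations in [6] have $z_c/\sqrt N\approx10$, on the side where that formula holds. For $K=2$, the fraction of unbiased agents is $3/7$ under $P_0$ and $9/25$ under eq. (1). For $\delta=0$ it tends instead to $6/(6+16/\sqrt3)\approx0.394$.

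In the game of Johnson *et al.* [3] all agents share one prediction and follow it with probability $p$. Let $s=+1$ mean following the prediction. If the new $p$ is drawn uniformly, the game is exactly our model with $P_0$ uniform. Here $Z_1=\infty$, so eq. (1) cannot be normalized, and for $\delta=\infty$ the limit population concentrates at $p=0$ and $p=1$. But $Z_{1/2}$ is finite, and for $\delta=0$ the long time density is
$$P(p)=\frac1{\pi\sqrt{p(1-p)}} .\tag{14}$$
Burgos and Ceva [14] remarked that the simulated distribution resembles the law of the last visit of a random walk to the origin. Eq. (14) is that law, obtained here from the rules of the game when $1\ll z_c\ll\sqrt N$.

In summary, for independent agents with a symmetric mutation law and uniformly spread initial scores, the threshold dynamics has a deterministic scaling limit whenever $N$ and $z_c$ both diverge. At long times this limit has composition $P_0/P_c$ if $z_c\gg\sqrt N$ and $P_0/\sqrt{P_c}$ if $z_c\ll\sqrt N$, with concentration at the endpoints when these cannot be normalized. The exponent thus depends on the threshold, contrary to what the mean field equations suggest.

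In all these statements the time tends to infinity after the scaling limit. We have not determined the invariant measure at finite $N$, and for $0<\delta<\infty$ we have proved convergence only of the weighted time average. Fixed thresholds, equal initial scores and agents coupled through a Kauffman network are not covered.
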